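\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\calV}{\mathcal{V}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\defi}{def}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Asymptotically Optimal Coded Caching for Large Two-Hop Networks with Minimum Download and Small Cache Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded caching when a server with $N$ files reaches its users through a layer of relays, and each user has $r$ relays and a cache of $M$ files. For resolvable networks, Tang and Ramamoorthy attain the smallest possible relay-to-user rate with a server-to-relay rate of about $N/(rM)$. We keep this relay-to-user rate and find the optimal server-to-relay rate to first order, for arbitrary topologies. Let $K_j$ be the largest number of users that have $j$ relays in common. If $r$ and $j<r$ are fixed, $M\to\infty$ and $K_{j+1}\ll N/M\ll K_j$, then the optimal rate is asymptotic to $jN/(r^2M)$. This is $j/r$ times the earlier rate. Our scheme uses coded placement and linear processing at the relays. Our converse holds for all schemes, including nonlinear ones that code across files.
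\end{abstract}

\section{Introduction}
Coded caching \cite{MN14} fills the caches of the users so that a single coded transmission later serves several different requests. It was introduced for a shared link, and was extended in \cite{Ji15} to combination networks, where the server reaches each user through $r$ out of $h$ relays. Such a two-hop network has two costs: the rate $R_1$ on a server-to-relay edge and the rate $R_2$ on a relay-to-user edge.

Tang and Ramamoorthy \cite{TR16} gave a scheme for all networks with the resolvability property. Its $R_2$ is as small as possible, since a user downloads no more than the part of its file that it lacks. Each relay runs the scheme of \cite{MN14} on a $1/r$ share of the library. As a consequence, only a $1/r$ share of each cache helps a given relay. It is natural to ask how much of the cache can be made to serve several relays at once.

In this work we answer this question to first order for large networks with a small cache fraction. The answer depends on the topology through a single integer $j$: each relay can use a $1/j$ share of the cache, and no scheme does better.

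\subsection{Main contributions}
Let $K_j$ be the largest number of users connected to the same $j$ relays. Fix $r$ and $1\le j<r$, and keep $R_2$ at its minimum $(1-M/N)/r$.
\begin{itemize}
\item For every network, resolvable or not, we achieve $R_1\le(1+o(1))jN/(r^2M)$ when $K_{j+1}M/N\to0$. Theorem~\ref{thm:ach} gives an explicit error term.
\item We prove that every scheme has $R_1\ge(1-o(1))jN/(r^2M)$ when $M\to\infty$ and $K_jM/N\to\infty$ (Theorem~\ref{thm:conv}). No structure is assumed for the placement or the delivery.
\item When all three conditions hold, the optimal rate is therefore asymptotic to $j/r$ times the rate of \cite{TR16} (Corollary~\ref{cor:main}). For instance, the gain is a factor $r$ for Steiner systems with $1\ll N/M\ll K_1$.
\end{itemize}
The price is a much larger subpacketization level than in \cite{TR16}, and relays that compute linear combinations instead of only forwarding.

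Section~\ref{sec:prob} gives the model and earlier results. Section~\ref{sec:scheme} describes the scheme. Section~\ref{sec:perf} proves the converse and compares the rates, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation and Background}
\label{sec:prob}
Write $[n]=\{1,\dots,n\}$. The server holds independent uniform files $W_1,\dots,W_N$ of $F$ bits each and has one edge to each of the relays $\Gamma_1,\dots,\Gamma_h$. There are $K$ users, connected to distinct sets of $r\ge2$ relays. We identify a user with its set $\calV\subset[h]$ and write $\bfV$ for the family of these sets.

We use the model of \cite{TR16}. In the placement phase, user $\calV$ stores a function $Z_\calV$ of the library, of at most $MF$ bits. In the delivery phase it requests a file $W_{d_\calV}$. The server sends at most $R_1F$ bits to each relay. A relay sends to each of its users a function of what it received, of at most $R_2F$ bits. A user decodes from its cache and its $r$ messages. All maps in the delivery phase may depend on the request vector $d$.

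The triple $(M,R_1,R_2)$ is \emph{achievable} if, for every $\xi>0$ and all large $F$, some scheme with parameters $(M+\xi,R_1+\xi,R_2+\xi)$ has error probability at most $\xi$ for every user and every $d$.

Put $\mu=M/N$ and assume $0<\mu<1$. For some file, a given cache holds at most $\mu F$ bits of information about it. Hence $rR_2\ge1-\mu$. We denote by $R_1^*$ the smallest $R_1$ for which $(M,R_1,(1-\mu)/r)$ is achievable.

\begin{definition}
For $j\in[r]$, the \emph{$j$-th codegree} $K_j$ is the maximum, over sets $A$ of $j$ relays, of the number of users $\calV\supset A$. Thus $K_1\ge\dots\ge K_r=1$.
\end{definition}

A network is \emph{resolvable} if $\bfV$ can be split into partitions of $[h]$. In that case $K_1=Kr/h$.

\begin{example}
In the combination network, $\bfV$ consists of all $r$-subsets of $[h]$, and $K_j=\binom{h-j}{r-j}$. In a Steiner system, such as the lines of an affine geometry, every two relays lie in exactly one user, so $K_2=1$.
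\end{example}

The main theorem of \cite{TR16} states that, in a resolvable network, $R_1^*$ is at most the lower convex envelope $R_1^{\mathrm{TR}}$ of the values
\begin{equation}
\label{eq:TR}
\min\left\{\frac{K_1(1-\mu)}{r(1+K_1\mu)},\ \frac{N(1-\mu)}{r}\right\}
\end{equation}
at $\mu=0,1/K_1,\dots,1$. If $\mu\to0$, $M\to\infty$ and $\mu K_1\to\infty$, then $R_1^{\mathrm{TR}}=(1+o(1))/(r\mu)$.

Zewail and Yener \cite{ZY17} obtained the first term of \eqref{eq:TR} for all combination networks by precoding the files with an MDS code. The work closest to ours is that of Wan, Ji, Piantanida and Tuninetti \cite{WJ18a,WJ18b}, who let one cached symbol serve several relays of a combination network. The scheme of \cite{WJ18a} is shown to improve on \cite{ZY17} for $r=2$ and for large caches. For $r=2$ it already attains the constant $j/r^2=1/4$. The rate of \cite{WJ18b}, for fixed $r$ and $h\to\infty$, agrees with \cite{ZY17} to first order once the coded caching gain is at least three. For $r\ge3$ we know of no earlier scheme with minimum $R_2$ that lowers the leading term $1/(r\mu)$ in the regime above.

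The lower bounds in \cite{Ji15,WJ18b} apply shared-link bounds, such as the factor-two bound of \cite{YMA17}, to a set of relays. Those in \cite{WT17} assume uncoded placement.

\section{Proposed Caching Scheme}
\label{sec:scheme}
Fix $j\in[r-1]$. We work over a field of characteristic two with distinct elements $\alpha_1,\dots,\alpha_h$, and write $f(a)$ for $f(\alpha_a)$. Sizes are counted in field symbols. A \emph{block} is an $m$-tuple of polynomials of degree less than $r$, where $m$ is chosen below. A block is determined by its values at the $r$ relays of any user. It is \emph{low} if all its polynomials have degree less than $j$.

As in \cite{ZY17}, relay $\Gamma_a$ handles the values at $a$ of all blocks. A user would normally store some blocks in full, at a cost of $rm$ symbols each. We let it store a low block instead, at a cost of $jm$ symbols. The relays account for the difference inside the symbols that they send anyway.

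We borrow three ideas. Relays hold side information that helps users decode, as in \cite{WT18}. Interference is removed by combining the signals of several relays, as in \cite{WT17}. The sums in Lemma~\ref{lem:approx} are modelled on those of multi-access caching \cite{MKR21}.

\subsection{Describing a block up to a low block}
Put $\chi=2^rK_{j+1}$.

\begin{lemma}
\label{lem:approx}
Let $0<p<1$. There is an $m$, depending only on $h$ and $p$, with the following property. For every $g\ge1$ and every map $\phi:\bfV\to\bbZ_g$, there are linear functions $B_a$ ($a\in[h]$) and $\tilde A_\calV$ ($\calV\in\bfV$) of $g$ blocks $(A_c)_{c\in\bbZ_g}$ such that
\begin{enumerate}
\item $B_a$ has at most $m(rgp+\chi p^{1-r})$ symbols;
\item $\tilde A_\calV$ is a block, and $A_{\phi(\calV)}-\tilde A_\calV$ is low;
\item for $a\in\calV$, the value $\tilde A_\calV(a)$ is a linear function of $B_a$.
\end{enumerate}
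\end{lemma}

\begin{IEEEproof}
A user shares more than $j$ relays with at most $\binom{r}{j+1}(K_{j+1}-1)<\chi$ other users. So we can color the users greedily with $\chi$ colors such that two users of the same color share at most $j$ relays.

Let $m_s=\binom{h+s-1}{s}$ be the number of multisets of size $s$ over $[h]$, with $m_{-1}=0$. The ratio $p_s=m_{s-1}/m_s=s/(h+s-1)$ increases from $0$ to $1$. Choose $s$ with $p_s\le p<p_{s+1}$ and put $m=m_s$. Index the polynomials of $A_c$ as $A_{c,S}$, where $S$ runs over the multisets of size $s$.

The message $B_a$ has two parts. The first consists of all polynomials $A_{c,S}$ with $a\in S$. The second contains, for each color and each multiset $T\ni a$ of size $s+r$, the symbol
\begin{equation}
\label{eq:sum}
\sum_{\calV'} A_{\phi(\calV'),\,T-\calV'}(a),
\end{equation}
where $\calV'$ runs over the users of that color with $a\in\calV'\subset T$. The two parts have $rgm_{s-1}\le mrgp$ and $\chi m_{s+r-1}\le m\chi p^{1-r}$ symbols. This proves 1).

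Fix $\calV$ and $S$, and let $T=S+\calV$. Consider the users $\calV'\ne\calV$ that have the color of $\calV$ and satisfy $\calV'\subset T$. For each of them, let $I_{\calV'}$ be the polynomial of degree less than $|\calV\cap\calV'|$ that agrees with $A_{\phi(\calV'),T-\calV'}$ on $\calV\cap\calV'$. It is zero if the intersection is empty. Define
\[
\tilde A_{\calV,S}=A_{\phi(\calV),S}+\sum_{\calV'}I_{\calV'}.
\]
Since $|\calV\cap\calV'|\le j$, this gives 2).

Now evaluate at $a\in\calV$. The first term and the terms with $a\in\calV'$ add up to the symbol \eqref{eq:sum}. If $a\notin\calV'$, then $a\in T-\calV'$. In that case $B_a$ contains the whole polynomial $A_{\phi(\calV'),T-\calV'}$, which determines $I_{\calV'}(a)$. This proves 3).
\end{IEEEproof}

\begin{example}
Let the users be the three rows and three columns of a $3\times3$ array of relays, and let $j=1$. One color suffices. Take $\calV=\{1,2,3\}$ and $S=\{4,7\}$. The only other user inside $T=\{1,2,3,4,7\}$ is $\calV'=\{1,4,7\}$. Put $f=A_{\phi(\calV),\{4,7\}}$ and $f'=A_{\phi(\calV'),\{2,3\}}$. Relay $\Gamma_1$ holds $f(1)+f'(1)$. Relays $\Gamma_2$ and $\Gamma_3$ hold $f(2)$ and $f(3)$, and both know $f'$, so they can add $f'(1)$. The three relays then hold the values of $f+f'(1)$, which differs from $f$ by a constant.
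\end{example}

\subsection{A scheme for a library of $G$ files}
We use the following multicast sums twice. They are a redundant form of the partition construction of \cite{YCTC17}. Let each file $W_n$ have equal-sized pieces $W_{n,\phi,c}$, indexed by maps $\phi:\bfV\to\bbZ_g$ and by $c\in\bbZ_g$. Say that a piece \emph{belongs} to $\calV$ if $\phi(\calV)=c$. Let $\one_\calV$ be the map that is $1$ at $\calV$ and $0$ elsewhere. For $\psi:\bfV\to\bbZ_g$, $c\in\bbZ_g$ and $e\in\bbZ_g\setminus\{0\}$, put
\begin{equation}
\label{eq:multicast}
X_{\psi,c,e}=\sum_{\calV':\,\psi(\calV')=c}W_{d_{\calV'},\,\psi+e\one_{\calV'},\,c}.
\end{equation}
Suppose that $W_{d_\calV,\phi,c}$ does not belong to $\calV$. Take $e=\phi(\calV)-c$ and $\psi=\phi-e\one_\calV$. Then $\psi(\calV)=c$, the piece is a term of $X_{\psi,c,e}$, and every other term belongs to $\calV$.

\emph{Placement phase.} Suppose that there are only $G$ files. For each $\phi$, file $W_n$ consists of $g$ blocks $W_{n,\phi,c}$ and one extra low block $E_{n,\phi}$. Apply Lemma~\ref{lem:approx} to $\phi$ and the blocks $(W_{n,\phi,c})_c$, and call the results $B_{n,\phi,a}$ and $\tilde A_{n,\phi,\calV}$. Put
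\begin{align*}
D_{n,\phi,\calV}&=\tilde A_{n,\phi,\calV}+E_{n,\phi},\\
Z_{n,\phi,\calV}&=W_{n,\phi,\phi(\calV)}-D_{n,\phi,\calV}.
\end{align*}
The block $Z_{n,\phi,\calV}$ is low. User $\calV$ stores it for all $n$ and $\phi$. Note that the user stores the same linear function of every file.

\emph{Delivery phase.} The server sends to $\Gamma_a$ all values $X_{\psi,c,e}(a)$. It also sends $B_{n,\phi,a}$ and $E_{n,\phi}(a)$ for all $n\in[G]$ and all $\phi$. The relay can then compute $D_{n,\phi,\calV}(a)$ for each of its users.

For each pair $(\phi,c)$, relay $\Gamma_a$ sends $m$ symbols to $\calV$, from which the user finds $W_{d_\calV,\phi,c}(a)$.
\begin{itemize}
\item If $c=\phi(\calV)$, the relay sends $D_{d_\calV,\phi,\calV}(a)$. The user adds $Z_{d_\calV,\phi,\calV}(a)$.
\item Otherwise the relay takes the value $X_{\psi,c,e}(a)$ that contains the desired term. Each other term belongs to $\calV$, so it has the form $D_{n,\phi',\calV}(a)+Z_{n,\phi',\calV}(a)$. The relay subtracts the first summands and sends the result. The user subtracts the second summands.
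\end{itemize}
By interpolation, the user obtains every block $W_{d_\calV,\phi,c}$. From these it computes $\tilde A_{d_\calV,\phi,\calV}$, and then it recovers $E_{d_\calV,\phi}$ from $Z_{d_\calV,\phi,\calV}$.

For each $\phi$, a file has $m(gr+j)$ symbols and a user stores $mj$ symbols per file. Take the difference $g^Kmgr$, summed over all $\phi$, as the unit of size. Then a file has size $1+\beta$ and a user stores $\beta$ per file, where $\beta=j/(gr)$. A relay-to-user edge carries $1/r$. A server-to-relay edge carries at most
\begin{equation}
\label{eq:rho}
\rho_1=\frac{g-1}{r}+Gp+\frac{G(1+\chi p^{1-r})}{gr}.
\end{equation}

\subsection{A scheme for any library}
The last two terms of \eqref{eq:rho} grow with the size of the library. We therefore spend a small part of the cache to replace the $N$ files by $G$ virtual files.

\begin{theorem}
\label{thm:ach}
Consider any network, any $N$, and $j\in[r-1]$. Let $\delta=(2^r\mu K_{j+1})^{1/(2r)}$. If $\delta\le1/4$, then
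\[
R_1^*\le\left(\frac{j}{r^2}+10\delta\right)\frac{N}{M}.
\]
\end{theorem}

\begin{IEEEproof}
Let $G\ge2$. Split each of the $N$ files into pieces indexed as in \eqref{eq:multicast}, with $G$ in place of $g$. Each piece has the size $1+\beta$ of one file of the previous subsection. A user stores in full the pieces that belong to it. For every other piece it stores the linear function of size $\beta$ described above.

For each pair $(\psi,e)$, regard the sums $(X_{\psi,c,e})_{c\in\bbZ_G}$ as a library of $G$ files in which $\calV$ requests file $c=\psi(\calV)$. By linearity, each user can compute the cache content that the previous scheme requires for this library. We run that scheme once for each $(\psi,e)$. Each user then removes the terms that belong to it and obtains all missing pieces of its file.

For each map $\bfV\to\bbZ_G$, a file has size $G(1+\beta)$, a user stores $1+\beta+(G-1)\beta$ per file, and the scheme is run $G-1$ times. The difference between file size and stored size is $G-1$. Taking the total difference as the new unit, a user stores
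\[
\beta'=\beta+\frac{1+\beta}{G-1}\le\frac{j}{gr}+\frac{2}{G-1}
\]
per file, and the two edge loads are still at most $\rho_1$ and $1/r$.

Suppose that $\beta'\le\mu$. Apply this scheme to a fraction $(1-\mu)(1+\beta')\le1$ of each file, and let every user store the rest. The cache fraction is then $\mu$, and the rates are $R_2=(1-\mu)/r$ and $R_1\le\rho_1$.

It remains to choose the parameters. Let
\[
g=\left\lceil\frac{j}{r\mu(1-2\delta)}\right\rceil,\quad
G=1+\left\lceil\frac1{\delta\mu}\right\rceil,\quad p=\delta^2.
\]
Then $\beta'\le(1-2\delta)\mu+2\delta\mu=\mu$. Since $\delta\le1/4$ and $4j\le r^2$,
\[
\frac{g-1}{r}\le\frac{j(1+4\delta)}{r^2\mu}\le\frac{j/r^2+\delta}{\mu}.
\]
We also have $G\le3/(\delta\mu)$, $1/(gr)\le\mu\le\delta^2$ and $\mu\chi p^{1-r}=\delta^2$. So the last two terms of \eqref{eq:rho} add up to at most $3G\delta^2\le9\delta/\mu$.
\end{IEEEproof}

\section{Performance Analysis}
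\label{sec:perf}
\subsection{A lower bound for all schemes}
The following bound also covers a fixed cache fraction, and it only needs $R_2$ to approach its minimum.

\begin{theorem}
\label{thm:conv}
Fix $r$ and $j\in[r-1]$. Consider a sequence of networks, library sizes and achievable triples $(M,R_1,R_2)$ with
\[
\mu\to\mu_0\in[0,1),\quad M\to\infty,\quad \mu K_j\to\infty
\]
and $rR_2\to1-\mu_0$. Then
\[
\liminf\mu R_1\ge\frac{(1-\mu_0)\bigl(j+(r-j)\mu_0\bigr)}{r^2}.
\]
\end{theorem}

When $R_2$ is minimal, everything that a user receives is nearly determined by its cache and its requested file. We first prove a bound for a shared link with this property, which is condition \eqref{eq:b} below.

\begin{lemma}
\label{lem:core}
Let $0<\kappa<\varepsilon\le1$ and $\rho>0$. Suppose that for every $\nu>0$ there are integers $n,N\ge1/\nu$ and finite random variables as follows, where the unit of entropy may depend on $\nu$.
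\begin{itemize}
\item $W$ has $H(W)\le2N$, and $W_1,\dots,W_N$ are independent functions of $W$, each of entropy $1$.
\item $Z_1,\dots,Z_n$ are functions of $W$ with $H(Z_u)\le\kappa N$.
\item For each $d\in[N]^n$ there are a function $X$ of $W$ with $H(X)\le\rho$, and functions $Y_1,\dots,Y_n$ of $X$, such that for every $u$,
\begin{align}
H(W_{d_u}\mid Y_u,Z_u)&\le1-\varepsilon\quad\text{for all }d,\label{eq:a}\\
\avg_{d}H(Y_u\mid Z_u,W_{d_u})&\le\nu.\label{eq:b}
\end{align}
\end{itemize}
Then $\rho\ge\varepsilon(\varepsilon-\kappa)/\kappa$.
\end{lemma}

The proof reveals the library in layers, starting with the layer that says most about the caches. This is an entropy analogue of the Harder--Narasimhan filtration \cite{HN75}. The difficulty is that $Y_u$ says something about $Z_u$ only after $W_{d_u}$ is revealed, and revealing files disturbs the layers. We repair them for one group of users at a time and show that a typical repair says little about $X$. The pigeonhole steps follow the entropy form of the regularity lemma \cite{Tao06}, and Step~3 uses the copy construction of \cite{ZY98}.

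\begin{IEEEproof}
Fix integers $L,P\ge2$ and reals $\theta>1$ and $0<\eta<1$. Put
\[
T=1+\frac{2(\varepsilon-\kappa)}{\kappa},\quad \tau=\frac TL,\quad t_i=i\tau,\quad\lambda_i=\frac1{t_i}.
\]
Constants in $O(\eta)$ depend only on $L,P,\theta$ and $T$. Let $m_0=\lceil L\eta^{-L-1}\rceil$ and take a system with $\nu=\eta P^{-m_0}$. Thus $n\ge P^{m_0}$, $\eta N\ge P^{m_0}$ and $\nu\le\eta$.

For a set $\calB$ of users and finite random variables $S,U$ jointly distributed with $W$, define
\begin{align*}
\gain_\calB^\lambda(U|S)&=\avg_{u\in\calB}I(U;Z_u|S)-\lambda I(U;W|S),\\
\defi_\calB^\lambda(S)&=\sup_U\gain_\calB^\lambda(U|S).
\end{align*}
The supremum is over all channels from $(W,S)$ to a finite $U$, and it lies in $[0,N]$. The gain obeys the chain rule, so
\begin{align}
\defi_\calB^\lambda(S,S')&\le\defi_\calB^\lambda(S)-\gain_\calB^\lambda(S'|S)\label{eq:def1}\\
&\le\defi_\calB^\lambda(S)+\lambda I(S';W|S).\label{eq:def2}
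\end{align}

\emph{Step 1: layers that suit every group of users.}
A \emph{chain} $C=(C_1,\dots,C_L)$ is a sequence of finite random variables, jointly distributed with $W$, in which each determines the previous one. Let $C_0$ be constant, and put
\[
\Phi_\calB(C)=\sum_{i=1}^L\eta^i\gain_\calB^{\lambda_i}(C_i|C_0),\qquad \Phi_\calB^*=\sup_C\Phi_\calB(C).
\]
Let $v(b)\in[0,LN]$ be the average of $\Phi^*_\calB$ over all sets of $b$ users. By telescoping, some $b\in\{1,P,\dots,P^{m_0-1}\}$ has $v(b)-v(Pb)\le\eta^{L+1}N$. Averaging over random choices, we find a set $\calN$ of $Pb$ users and a partition of it into groups $\calB_1,\dots,\calB_P$ of size $b$ with
\[
\avg_l\Phi^*_{\calB_l}-\Phi^*_\calN\le\eta^{L+1}N.
\]
Fix a chain $C$ with $\Phi_\calN(C)\ge\Phi_\calN^*-\eta^{L+1}N$. Since $\Phi_\calN(C)=\avg_l\Phi_{\calB_l}(C)$, every $l$ satisfies
\begin{equation}
\label{eq:near}
\Phi^*_{\calB_l}-\Phi_{\calB_l}(C)\le2P\eta^{L+1}N.
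\end{equation}
Appending a variable $U$ to $C_i,\dots,C_L$ gives another chain. This raises $\Phi_{\calB_l}$ by at least $\eta^i\gain_{\calB_l}^{\lambda_i}(U|C_i)-2L\lambda_1\eta^{i+1}N$. By \eqref{eq:near},
\begin{equation}
\label{eq:smalldef}
\defi_{\calB_l}^{\lambda_i}(C_i)=O(\eta)N\quad\text{for all }l,i.
\end{equation}
Replacing $C_i$ by $C_{i-1}$ also gives a chain, so
\begin{equation}
\label{eq:worth}
\gain_\calN^{\lambda_i}(C_i|C_{i-1})\ge-\eta N\quad\text{for all }i.
\end{equation}

\emph{Step 2: revealing the requested files.}
Fix $d$. We generate variables $Q_{l,i}$, for $l\in[P]$ and $i\in[L]$, in lexicographic order. Let $S_{l,i}$ consist of
\begin{itemize}
\item the variable $C_i$,
\item the files requested by the users in $\calB_1\cup\dots\cup\calB_l$, and
\item all $Q_{l',i'}$ with $l'\le l$ and $i'\le i$.
\end{itemize}
Let $S^-_{l,i}$ be the same collection without $Q_{l,i}$, and let $S_{0,i}=C_i$. The array $S_{l,i}$ increases in both indices.

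Generate $Q_{l,i}$ from $(W,S^-_{l,i})$ with fresh randomness, such that
\begin{multline}
\label{eq:Q}
\gain_{\calB_l}^{\theta\lambda_i}(Q_{l,i}|S^-_{l,i})\\
\ge\max\bigl\{0,\ \defi_{\calB_l}^{\theta\lambda_i}(S^-_{l,i})-\eta\bigr\}.
\end{multline}
We choose its channel as a function of the requests in $\calB_1,\dots,\calB_l$ only. By \eqref{eq:def1},
\begin{equation}
\label{eq:exact}
\defi_{\calB_l}^{\theta\lambda_i}(S_{l,i})\le\eta.
\end{equation}
The right side has no factor $N$, unlike that of \eqref{eq:smalldef}.

We next show that the additions are small. Let $s_{l,i}=I(Q_{l,i};W|S^-_{l,i})$. Because the randomness is fresh, this quantity does not increase when we also condition on files, on the chain, or on variables generated before $Q_{l,i}$. At most $Pb\le\eta N$ files are revealed. The chain rule therefore gives
\[
I(S^-_{l,i};W|C_i)\le\eta N+\sum s_{l',i'},
\]
where the sum is over the pairs that precede $(l,i)$. The gain in \eqref{eq:Q} is nonnegative, so by \eqref{eq:def2} and \eqref{eq:smalldef},
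\begin{align*}
(\theta-1)\lambda_is_{l,i}&\le\gain_{\calB_l}^{\lambda_i}(Q_{l,i}|S^-_{l,i})\\
&\le O(\eta)N+\lambda_iI(S^-_{l,i};W|C_i).
\end{align*}
Induction over the $PL$ pairs yields $s_{l,i}=O(\eta)N$. Hence
\begin{equation}
\label{eq:small}
I(S_{l,i};W|C_i)=O(\eta)N\quad\text{for all }l,i.
\end{equation}

\emph{Step 3: the cost of each layer.}
Put $S_{l,L+1}=(S_{l,L},W)$, and let
\[
x_{l,i}=H(X|S_{l,i}),\qquad y_{l,i}=\avg_{u\in\calB_l}H(Y_u|S_{l,i}).
\]
Both vanish for $i=L+1$. Fix $l\in[P]$ and $i\in[L]$, and write $S=S_{l,i}$. Let $U$ be a copy of $S_{l,i+1}$ over $(X,S)$. That is, $(U,X,S)$ has the law of $(S_{l,i+1},X,S)$, and $U$ is independent of $W$ given $(X,S)$. As $X$ is a function of $W$ and $Y_u$ is a function of $X$,
\begin{align*}
I(U;W|S)=I(U;X|S)&=x_{l,i}-x_{l,i+1},\\
\avg_{u\in\calB_l}I(U;Y_u|S)&=y_{l,i}-y_{l,i+1}.
\end{align*}
For $u\in\calB_l$ the variable $S$ contains $W_{d_u}$, so
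\[
I(U;Y_u|S)\le I(U;Z_u|S)+H(Y_u|Z_u,W_{d_u}).
\]
Let a bar denote the average over $l\in[P]$ and $d\in[N]^n$. Then \eqref{eq:exact} and \eqref{eq:b} give
\[
\bar y_i-\bar y_{i+1}\le\theta\lambda_i(\bar x_i-\bar x_{i+1})+2\eta.
\]
Multiply by $t_i=i\tau$ and sum over $i$. Since $\bar x_1\le\rho$,
\begin{equation}
\label{eq:upper}
\tau\sum_{i=1}^L\bar y_i\le\theta\rho+O(\eta).
\end{equation}

\emph{Step 4: what each user still needs.}
Let $u\in\calB_l$ and now write $S=S_{l-1,i}$. As $Y_u$ is a function of $X$,
\[
H(Y_u|S_{l,i})\ge H(Y_u|S)-(x_{l-1,i}-x_{l,i}).
\]
For each $d$ the last difference telescopes in $l$, so its average is at most $\rho/P$. By \eqref{eq:a},
\[
H(Y_u|S)\ge I(Y_u;W_{d_u}|S,Z_u)\ge H(W_{d_u}|S,Z_u)-1+\varepsilon.
\]
The law of $(W,S)$ does not depend on $d_u$, and the files are independent. So the average of $H(W_{d_u}|S,Z_u)$ over $d_u$ is at least $1-I(W;S,Z_u)/N$. By \eqref{eq:small},
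\[
I(W;S,Z_u)\le\kappa N+I(W;C_i|Z_u)+O(\eta)N.
\]
With $a_i=\avg_{u\in\calN}I(W;C_i|Z_u)/N$, we conclude that
\begin{equation}
\label{eq:lower}
\bar y_i\ge\varepsilon-\kappa-a_i-\rho/P-O(\eta).
\end{equation}

\emph{Step 5: summing the layers.}
Let
\[
z_i=\avg_{u\in\calN}\frac{I(C_i;Z_u|C_{i-1})}{N},\qquad w_i=\frac{I(C_i;W|C_{i-1})}{N}.
\]
Then $z_i\ge0$, $\sum_iz_i\le\kappa$, $a_0=0$ and $a_i-a_{i-1}=w_i-z_i$. By \eqref{eq:worth}, $w_i\le t_i(z_i+\eta)$. Therefore
\begin{align*}
\tau\sum_{i=1}^La_i&=\sum_{i=1}^L(w_i-z_i)(T+\tau-t_i)\\
&\le\sum_{i=1}^Lz_i(t_i-1)(T+\tau-t_i)+O(\eta)\\
&\le\kappa(T+\tau-1)^2/4+O(\eta).
\end{align*}
Together with \eqref{eq:upper} and \eqref{eq:lower}, this gives
\[
\theta\rho\ge T(\varepsilon-\kappa-\rho/P)-\kappa(T+\tau-1)^2/4-O(\eta).
\]
Let $\eta\to0$ first. Then let $P,L\to\infty$ and $\theta\to1$. We obtain
\[
\rho\ge T(\varepsilon-\kappa)-\kappa(T-1)^2/4=\varepsilon(\varepsilon-\kappa)/\kappa.
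\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Pass to a subsequence on which $\mu R_1$ tends to the lower limit $c$, which we may assume finite. For each network, take a scheme with $\xi$ and $1/F$ tending to zero along the sequence. Fix a set $A$ of $j$ relays shared by $K_j$ users.

Consider one of these users, with cache $Z$ and request $W_f$. Let $\hat Y$ denote its $r$ messages, and let $Y$ denote the $j$ messages from $A$. Fano's inequality gives $H(W_f|\hat Y,Z)=o(F)$. Hence, uniformly over users and requests,
\begin{align}
H(W_f|Y,Z)&\le\bigl((r-j)R_2+o(1)\bigr)F,\label{eq:A}\\
H(Y|Z,W_f)&\le H(\hat Y|Z)-H(W_f|Z)+o(F)\nonumber\\
&\le I(W_f;Z)-\mu_0F+o(F).\label{eq:B}
\end{align}
The right side of \eqref{eq:B} is nonnegative and depends only on the user and on $f$. Its average over $f$ is $o(F)$, because $\sum_fI(W_f;Z)\le(M+\xi)F$.

We now merge users and files into tuples. If $\mu_0>0$, let $k=1$ and $\kappa_0=\mu_0$. If $\mu_0=0$, fix $\kappa_0\in(0,j/r)$ and let $k=\lfloor\kappa_0/\mu\rfloor$. In both cases $k\mu\to\kappa_0$.

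Form $\lfloor K_j/k\rfloor$ disjoint $k$-tuples of the users that share $A$. Choose $N'=\lfloor N/k\rfloor$ disjoint $k$-tuples of files uniformly at random. When a user tuple requests a file tuple, its $t$-th member requests the $t$-th file. By Markov's inequality, some choice of the file tuples has the following property. For at least half of the user tuples, the right side of \eqref{eq:B} is $o(F)$ on average over the members and the file tuples. Keep these user tuples and let all other users request $W_1$. The numbers of user tuples and of file tuples both tend to infinity, since $\mu K_j\to\infty$ and $M\to\infty$.

Measure entropy in units of $kF$ bits. Let $W$ be the library and let $X$ be the messages sent to the relays in $A$. Each file tuple has entropy $1$, and $H(W)\le2N'$. The caches of a user tuple have entropy at most $M+\xi=(\kappa_0+o(1))N'$. Also $H(X)\le jc/\kappa_0+o(1)$. Put
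\[
\varepsilon_0=1-\frac{(r-j)(1-\mu_0)}{r}=\frac{j+(r-j)\mu_0}{r}>\kappa_0.
\]
Summing \eqref{eq:A} and \eqref{eq:B} over the members of a tuple gives \eqref{eq:a} with $\varepsilon=\varepsilon_0-o(1)$ and \eqref{eq:b} with $\nu=o(1)$. So Lemma~\ref{lem:core} applies, with $N'$ files, whenever $\kappa_0<\kappa<\varepsilon<\varepsilon_0$ and $\rho>jc/\kappa_0$. It follows that
\[
jc\ge\varepsilon_0(\varepsilon_0-\kappa_0).
\]
For $\mu_0>0$ this is the claim, as $\varepsilon_0-\mu_0=j(1-\mu_0)/r$. For $\mu_0=0$, let $\kappa_0\to0$.
\end{IEEEproof}

\subsection{Comparison with earlier schemes}
\begin{corollary}
\label{cor:main}
Fix $r$ and $j\in[r-1]$. Along any sequence of networks and parameters with $M\to\infty$, $\mu K_j\to\infty$ and $\mu K_{j+1}\to0$,
\[
R_1^*=(1+o(1))\,\frac{j}{r^2}\cdot\frac NM.
\]
If the networks are resolvable, then $R_1^*/R_1^{\mathrm{TR}}\to j/r$.
\end{corollary}

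\begin{IEEEproof}
Since $K_{j+1}\ge1$, we have $\mu\to0$. Apply Theorem~\ref{thm:ach}, and Theorem~\ref{thm:conv} with $\mu_0=0$. For the last statement, note that $\mu K_1\ge\mu K_j\to\infty$.
\end{IEEEproof}

Table~\ref{tab:compare} evaluates the corollary for three families. In a combination network $K_j=\Theta(h^{r-j})$, so $N/M=h^\gamma$ gives $j=r-\lceil\gamma\rceil$ when $\gamma$ is not an integer. In a Steiner system $K_2=1$, so $j=1$. For the $\ell$-dimensional flats of an affine geometry over $\mathbb F_q$, we have $r=q^\ell$. Two such flats share at most $q^{\ell-1}$ points, and a flat of dimension $\ell-1$ lies in $\Theta(h)$ of them. So $j=q^{\ell-1}$ when $1\ll N/M\ll h$.

\begin{table}[t]
\centering
\caption{Limit of $R_1^*/R_1^{\mathrm{TR}}$ for fixed $r$, as $h\to\infty$ and $M\to\infty$}
\label{tab:compare}
\begin{tabular}{|l|c|c|}
\hline
Resolvable network & Range of $N/M$ & Limit\\
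\hline
Combination & $h^\gamma$, $0<\gamma<r-1$, $\gamma\notin\bbZ$ & $1-\lceil\gamma\rceil/r$\\
Steiner system & $1\ll N/M\ll h$ & $1/r$\\
Affine flats over $\mathbb F_q$ & $1\ll N/M\ll h$ & $1/q$\\
\hline
\end{tabular}
\end{table}

For $r=2$, Theorem~\ref{thm:conv} is also tight at every fixed cache fraction. It shows that the scheme of \cite{WJ18a} is asymptotically optimal among all schemes with minimum $R_2$.

\begin{corollary}
For combination networks with $r=2$ and fixed $\mu\in(0,1)$, we have $R_1^*\to(1-\mu^2)/(4\mu)$ as $h,N\to\infty$.
\end{corollary}

\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:conv} with $j=1$. For $r=2$ and each integer $2\le g\le h-1$, the scheme of \cite[Thm.~1]{WJ18a} achieves
\[
\mu_g=\frac{g-1}{2h-g-1},\qquad R_1=\frac{(h-1)(1-\mu_g)}{2g}.
\]
Each user receives only its missing coded symbols, half from each relay, so $R_2=(1-\mu_g)/2$. Take the largest $g$ with $\mu_g\le\mu$, and share memory with the point $M=N$ to reach $\mu$ exactly. Then $g/h\to2\mu/(1+\mu)$, which gives the stated limit.
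\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}
At the minimum relay-to-user rate, we determined the optimal server-to-relay rate of a two-hop network to first order, for fixed $r$, $M\to\infty$ and $K_{j+1}\ll N/M\ll K_j$. It equals $jN/(r^2M)$, which improves the rate of \cite{TR16} by the factor $r/j$.

Several cases remain open. If $N/M$ has the same order as $K_j$, while $M\to\infty$ and $K_{j+1}\ll N/M\ll K_{j-1}$, our bounds only place the leading constant between $(j-1)/r^2$ and $j/r^2$. We have not determined the rate for bounded $M$, for growing $r$ as in affine planes, or for a fixed cache fraction with $r\ge3$. Finally, the error term in Theorem~\ref{thm:ach} decays slowly and the subpacketization level is at least exponential in $K$. It would be useful to obtain a comparable gain in networks of moderate size.

\end{document}
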